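\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1in]{geometry}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hc}{\mathbb{H}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\KL}{\mathbf{d}_{\mathrm{KL}}}
\newcommand{\proxy}{\tilde{\theta}}

\title{An Elementary Proof of the Rate-Distortion Bounds\\ for Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error of an optimal Bayesian learner is governed by how well the unknown model can be compressed. Jeon and Van Roy make this precise by bounding the error from above and below in terms of a rate-distortion function. We prove both bounds directly from the definitions. The lower bound needs no construction: a constant approximation of the model has rate zero, and its distortion is the learner's error. The upper bound is one application of Jensen's inequality to a likelihood ratio. The proof uses no chain rule, data processing inequality, entropy or second sample. It also shows that the upper bound is an equality and that the lower bound loses at most a factor of two. Approximations are required to satisfy the Markov condition invoked in the original proof. We show that the upper bound is false under the weaker condition printed in the original definition.
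\end{abstract}

\section{Introduction}

A learner rarely needs to identify the source of its data exactly. If a few nats of information about the source suffice for accurate prediction, then learning should be fast, however many parameters the source has. The monograph of \citet{JVR} turns this idea into a theorem. For a model $\theta$, let $\Lc_T$ be the average error of the Bayesian learner over $T$ steps, and let $\Hc_{\epsilon,T}(\theta)$ be the least information about $\theta$ which, if supplied in advance, brings that error down to $\epsilon$. Their main result (Theorem 17, Section 5.2) is
\begin{equation}\label{eq:goal}
\sup_{\epsilon\ge0}\ \min\left\{\frac{\Hc_{\epsilon,T}(\theta)}{T},\ \epsilon\right\}
\ \le\ \Lc_T\ \le\
\inf_{\epsilon\ge0}\left(\frac{\Hc_{\epsilon,T}(\theta)}{T}+\epsilon\right).
\end{equation}
This result and its variants underlie their analyses of regression, deep networks, transformers and meta-learning.

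Their proof has three stages. It first identifies $T\Lc_T$ with the mutual information between the model and the data. It then obtains the upper bound from the chain rule and the data processing inequality. Finally, for the lower bound, it samples a second history, treats that history as an approximation of $\theta$, and bounds the resulting distortion by comparing conditional entropies.

In this note, we show that the first and third stages can be removed and that the second reduces to Jensen's inequality. The main observation is that the Bayesian learner is itself the predictor associated with a \emph{constant} approximation. The rate-distortion function therefore vanishes at every $\epsilon\ge\Lc_T$, which is all that the lower bound requires. The table lists the tools used by each proof, with the numbering of the monograph.

\begin{center}
\begin{tabular}{p{0.14\textwidth}p{0.46\textwidth}p{0.29\textwidth}}
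\hline
 & \citet{JVR} & This note\\
\hline
Preparation & Error equals information (Theorem 15), via the chain rule (Lemma 7), Lemma 11 and independence assumptions on the inputs & None\\[3pt]
Upper bound & Chain rule; data processing (Lemma 14) & Tower property; Jensen\\[3pt]
Lower bound & Second history; chain rule; conditioning reduces entropy (Lemmas 9 and 10) & Substitute a constant\\
\hline
\end{tabular}
\end{center}

The complete proof of \eqref{eq:goal} consists of Lemma~\ref{le:value} and Theorem~\ref{th:main}. What follows them is supplementary.

\section{Related Works}

\subsection{Rate-Distortion Bounds for Learning}

Bounds of the form \eqref{eq:goal} were established for iid data by \citet{JZVR}. The sequential version appears in \citet{JLLVR} and in \citet{JVR}, whose proof is the simplest we know of. The upper bound is a Bayesian counterpart of the covering bound of \citet{YB}. Treating a sample as a lossy description of the model is also the basis of the lower bounds of \citet{NBC} and \citet{HMKS}. We have not seen it observed that the lower bound in \eqref{eq:goal} needs no such description, or that the upper bound is always exact.

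\subsection{The Value of Side Information}

The technique in our upper bound is classical. \citet{Kelly} and \citet{BC} showed that side information raises the growth rate of wealth by at most a mutual information, and Lemma~\ref{le:value} is a sequential form of that principle. Passing from a joint law to the product of its marginals inside Jensen's inequality is the easy half of the Donsker--Varadhan formula. In learning theory, this change of measure is used by \citet{Zhang} and \citet{XR}, among many others. We only apply it to the present setting, and we write the step out in full.

\section{A Framework for Prediction}

\subsection{Notation}

Random variables take values in standard Borel spaces. For distributions $P$ and $Q$, we write $P(y)/Q(y)\in[0,\infty]$ for the ratio of their densities with respect to a measure that dominates both, such as $P+Q$. When $P$ and $Q$ depend measurably on other variables, we take a jointly measurable version. On a countable set, this is just a ratio of probabilities. The KL divergence is $\KL(P\|Q)=\int\ln\frac{P(y)}{Q(y)}\,P(dy)$, and the mutual information $\I(U;V)$ is the KL divergence from the joint law of $(U,V)$ to the product of its marginals. We have
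\begin{equation}\label{eq:mass}
\int \frac{P(y)}{Q(y)}\,Q(dy)\ \le\ 1,
\end{equation}
since the integral is the $P$-probability of the set on which $Q$ has positive density.

\subsection{Data and Error}

A latent variable $\theta$ is jointly distributed with inputs $X_0,X_1,\ldots$ and labels $Y_1,Y_2,\ldots$. The joint law is arbitrary; in particular, we do not need the monograph's independence assumptions on the inputs. At time $t$, the learner has seen $H_t=(X_0,Y_1,\ldots,X_{t-1},Y_t,X_t)$. The predictions made with and without knowledge of $\theta$ are
$$P^*_t=\Pb(Y_{t+1}\in\cdot\mid\theta,H_t),\qquad \hat P_t=\Pb(Y_{t+1}\in\cdot\mid H_t).$$
For a horizon $T\ge1$, the error of the Bayesian learner is
$$\Lc_T=\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|\hat P_t)\right]\ \in\ [0,\infty].$$

\subsection{Rate and Distortion}

\begin{definition}{\bf (rate-distortion function)}\label{def:rd}
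An \emph{approximation} of $\theta$ is a random variable $\proxy$ with $\proxy\perp H_T\mid\theta$. Its \emph{rate} is $\I(\theta;\proxy)$, and its \emph{distortion} is
$$D_T(\proxy)=\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|\tilde P_t)\right],
\qquad \tilde P_t=\Pb(Y_{t+1}\in\cdot\mid\proxy,H_t).$$
For real $\epsilon\ge0$, $\Hc_{\epsilon,T}(\theta)$ is the infimum of the rate over approximations with $D_T(\proxy)\le\epsilon$.
\end{definition}

The condition $\proxy\perp H_T\mid\theta$ is the one stated by \citet{JLLVR}. It is also the Markov chain to which \citet{JVR} apply the data processing inequality when they prove \eqref{eq:goal}. The definition printed in the monograph asks for less, and Appendix~\ref{apdx:markov} shows that it must be read with this condition for the upper bound to be true.

\section{Characterizing Error from the Definitions}

\subsection{Preliminary Result}

We first show that no way of using $\proxy$ improves on the cumulative error of the Bayesian learner by more than the rate of $\proxy$.

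\begin{lemma}{\bf (an approximation is worth at most its rate)}\label{le:value}
Let $\proxy$ be an approximation. For each $t<T$, let $Q^z_t$ be a distribution on labels that is a measurable function of $(z,H_t)$. Then
$$T\Lc_T\ \le\ \I(\theta;\proxy)+\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|Q^{\proxy}_t)\right].$$
\end{lemma}

\begin{proof}
We may assume that the right-hand side is finite. For fixed $z$, let
$$M(z)=\prod_{t=0}^{T-1}\frac{Q^z_t(Y_{t+1})}{\hat P_t(Y_{t+1})}.$$
Given $H_t$, the label $Y_{t+1}$ has law $\hat P_t$, so factor $t$ has conditional mean at most $1$ by \eqref{eq:mass}. The earlier factors are functions of $H_t$, so the tower property gives $\E[M(z)]\le1$.

Let $\mu$ be the law of $\proxy$. Since the rate is finite, the law of $\proxy$ given $\theta$ has a density $r(\theta,\cdot)$ with respect to $\mu$, and $\I(\theta;\proxy)=\E[\ln r(\theta,\proxy)]$. Then
\begin{align*}
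T\Lc_T-\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|Q^{\proxy}_t)\right]-\I(\theta;\proxy)
&\overset{(a)}{=}\E\left[\ln\frac{M(\proxy)}{r(\theta,\proxy)}\right]\\
&\overset{(b)}{\le}\ln\E\left[\frac{M(\proxy)}{r(\theta,\proxy)}\right]\\
&\overset{(c)}{\le}\ln\int\E[M(z)]\,\mu(dz)\ \le\ 0.
\end{align*}
In $(a)$, the Markov condition gives $Y_{t+1}$ the law $P^*_t$ conditionally on $(\theta,\proxy,H_t)$. Each expected divergence is thus the mean of a log-ratio at $Y_{t+1}$, and $P^*_t$ cancels; only finite quantities are subtracted. Step $(b)$ is Jensen's inequality. In $(c)$, the Markov condition gives $\proxy$ the law $r(\theta,z)\,\mu(dz)$ conditionally on $(\theta,H_T)$, so $r$ cancels wherever it is positive.
\end{proof}

\subsection{Main Result}

We now prove \eqref{eq:goal}, with equality on the right.

\begin{theorem}{\bf (rate-distortion characterization of error)}\label{th:main}
For all $T\ge1$,
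$$\sup_{\epsilon\ge0}\ \min\left\{\frac{\Hc_{\epsilon,T}(\theta)}{T},\ \epsilon\right\}
\ \le\ \Lc_T\ =\
\inf_{\epsilon\ge0}\left(\frac{\Hc_{\epsilon,T}(\theta)}{T}+\epsilon\right).$$
\end{theorem}

\begin{proof}
A constant approximation has rate $0$ and predictions $\tilde P_t=\hat P_t$, so its distortion is $\Lc_T$. Hence, for every $\epsilon\ge0$,
\begin{equation}\label{eq:either}
\epsilon<\Lc_T\qquad\text{or}\qquad\Hc_{\epsilon,T}(\theta)=0.
\end{equation}
In either case the minimum is at most $\Lc_T$. This is the lower bound.

Lemma~\ref{le:value} with $Q^z_t=\Pb(Y_{t+1}\in\cdot\mid\proxy=z,H_t)$ gives $\Lc_T\le\I(\theta;\proxy)/T+\epsilon$ whenever $D_T(\proxy)\le\epsilon$. Taking the infimum over $\proxy$ and $\epsilon$ gives the upper bound. Equality is automatic if $\Lc_T=\infty$, and otherwise follows from \eqref{eq:either} at $\epsilon=\Lc_T$.
\end{proof}

\subsection{Tightness of the Lower Bound}

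\begin{corollary}{\bf (the lower bound loses at most a factor of two)}
For all $T\ge1$, the supremum in Theorem~\ref{th:main} is at least $\Lc_T/2$. The constant $1/2$ cannot be improved.
\end{corollary}

\begin{proof}
Theorem~\ref{th:main} gives $\Hc_{\epsilon,T}(\theta)/T\ge\Lc_T-\epsilon$. Take $\epsilon=\Lc_T/2$, or let $\epsilon\to\infty$ if $\Lc_T=\infty$.

For sharpness we use an erasure, the standard device for log-loss distortion (see, e.g., \citealp{DBUM}). Let $\theta$ be a fair bit, let the inputs be constant, and let every label equal $\theta$, so that $\Lc_T=(\ln2)/T$. Let $\proxy$ equal $\theta$ or an erasure symbol according to an independent fair coin. Its rate is $T\Lc_T/2$ and its distortion is $\Lc_T/2$. For every $\epsilon$, either $\epsilon<\Lc_T/2$ or $\Hc_{\epsilon,T}(\theta)/T\le\Lc_T/2$, so the supremum is at most $\Lc_T/2$.
\end{proof}

\begin{mdframed}[backgroundcolor=black!10,linecolor=black!10]
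\subsection*{Summary}
\begin{itemize}
\item Every approximation satisfies $\Lc_T\le\I(\theta;\proxy)/T+D_T(\proxy)$, by Jensen's inequality.
\item A constant attains equality, with rate $0$ and distortion $\Lc_T$.
\item The first fact gives the upper bound in \eqref{eq:goal}, and the second gives the lower bound.
\end{itemize}
\end{mdframed}

\section{The Case of iid Data}

For iid data, the monograph also proves a variant of \eqref{eq:goal} in which distortion is measured on the first prediction only (Theorem 27, Section 6.1). Write $\Hc_\epsilon=\Hc_{\epsilon,1}$, which is called the $0$-horizon rate-distortion function there. We derive this variant without the two monotonicity lemmas that precede it. A constant no longer suffices for the lower bound, so here we keep Jeon and Van Roy's idea of a second sample, along with the textbook chain rule $\I(U;V,W)=\I(U;V)+\I(U;W\mid V)$. As in their proof, we may enlarge the probability space to draw new variables given $\theta$.

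\begin{theorem}{\bf (one-step bounds for iid data)}
Suppose that the pairs $(X_t,Y_{t+1})$ are iid given $\theta$ and that the inputs are independent of $\theta$. Then, for all $T\ge1$,
$$\sup_{\epsilon\ge0}\ \min\left\{\frac{\Hc_{\epsilon}(\theta)}{T},\ \epsilon\right\}
\ \le\ \Lc_T\ \le\
\inf_{\epsilon\ge0}\left(\frac{\Hc_{\epsilon}(\theta)}{T}+\epsilon\right).$$
\end{theorem}

\begin{proof}
For the upper bound, let $D_1(\proxy)\le\epsilon$. Rate and distortion depend only on the law of $\proxy$ given $\theta$, so we may take $\proxy\perp H_T\mid\theta$. Let $q(z,x)=\Pb(Y_1\in\cdot\mid\proxy=z,X_0=x)$, and apply Lemma~\ref{le:value} with $Q^z_t=q(z,X_t)$. The prediction $P^*_t$ is the same function of $(\theta,X_t)$ for all $t$, and the law of $(\theta,\proxy,X_t)$ does not depend on $t$. Each summand therefore equals $D_1(\proxy)$, and $\Lc_T\le\I(\theta;\proxy)/T+\epsilon$. Now take infima.

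For the lower bound, let $\ell_s=\E[\KL(P^*_s\|\hat P_s)]=\I(\theta;Y_{s+1}\mid H_s)$. Since $\Lc_T$ is an average, some $t<T$ has $\ell_t\le\Lc_T$. Let $\proxy$ consist of $t$ fresh pairs drawn given $\theta$. Then $(\theta,(\proxy,X_0),Y_1)$ has the law of $(\theta,H_t,Y_{t+1})$, so
$$D_1(\proxy)=\ell_t\le\Lc_T,\qquad \I(\theta;\proxy)\overset{(a)}{=}\sum_{s=0}^{t-1}\ell_s\le T\Lc_T,$$
where $(a)$ is the chain rule. The inputs contribute nothing to it because each is independent of $\theta$ and the earlier pairs jointly. For every $\epsilon$, either $\epsilon<\Lc_T$ or $\Hc_\epsilon(\theta)/T\le\Lc_T$, as required.
\end{proof}

\section{Conclusion}

\textbf{Summary.} The bounds \eqref{eq:goal} follow from substituting a constant and applying Jensen's inequality once. The argument covers discrete and continuous variables, arbitrary dependence in the data, and infinite error. It also shows that the upper bound is exact.

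\textbf{Future Research.} Theorem~\ref{th:main} and \eqref{eq:either} show that $\Hc_{\epsilon,T}(\theta)>0$ exactly when $\Lc_T>\epsilon$. Proving that this function is positive is thus the same problem as bounding the error from below. For iid data, the one-step function offers a different quantity to estimate. It would be useful to find an analogue for dependent data.

\appendix

\section{The Role of the Markov Condition}\label{apdx:markov}

As printed, Section 5.2 of \citet{JVR} admits every $\proxy$ such that $\proxy\perp Y_{t+1}\mid(\theta,H_t)$ for all $t$. Our proof of the lower bound applies unchanged to this class, since it contains the constants. The upper bound, however, fails for it, because $\proxy$ may use an input to encrypt $\theta$.

Let $\theta,X_0,X_1,\ldots$ be independent fair bits, and let $Y_{t+1}=\theta$ for all $t$. This process satisfies the monograph's assumptions on the inputs. The learner incurs error $\ln2$ on the first label and none afterwards, so $\Lc_T=(\ln2)/T$.

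Let $\proxy=\theta+X_0 \bmod 2$. The printed condition holds because every label is a function of $\theta$. The rate is zero because $\proxy$ is independent of $\theta$. The distortion is zero because $(\proxy,X_0)$ determines $\theta$. Under the printed definition we would have $\Hc_{0,T}(\theta)=0$, and the upper bound would assert that $(\ln2)/T\le0$. The Markov condition, which the original proof uses and Definition~\ref{def:rd} states, excludes this variable.

\end{document}
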